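\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[top=30truemm,bottom=30truemm,left=27truemm,right=27truemm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\ex}{\mathrm{ex}}

\begin{document}
\title{A Faster Deterministic Algorithm for TTP-2\\ with a Guarantee for Every Team}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
TTP-2 asks for a double round-robin tournament of $n$ teams with minimum total traveling distance, where no team plays three home games or three away games in a row.
We consider metric distances and $n\equiv2\pmod4$ with $n\ge14$.
Kanaya and Takazawa gave a deterministic $(1+9/n)$-approximation algorithm running in $O(n^3)$ time, and Zhao and Xiao achieved ratio $1+5/n$ deterministically in $O(n^4)$ time.
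These ratios concern only the total distance, and in the underlying tournament a single team can travel almost $3/2$ times its own lower bound.
We present a deterministic algorithm running in $O(n^{2.5}\log n)$ time under which \emph{every} team travels at most $1+6/(n-6)$ times its own independent lower bound, and the total distance is at most $1+4/n$ times the optimum.
The factor $1+6/(n-6)$ cannot be replaced by anything below $1+2/(n-2)$.
\end{abstract}

\section{Introduction}
In the \textit{traveling tournament problem} (\textit{TTP}) of Easton \textit{et al.}\ \cite{Easton}, an even number $n$ of teams play a double round-robin tournament: each team visits the venue of every other team exactly once.
The usual goal is to minimize the sum of the distances traveled.
In the version \textit{TTP-2}, a tournament is \textit{feasible} if it obeys the following rules.
\begin{itemize}
\item \textit{Fixed-game-time}: There are $2n-2$ days, and every team has one game on each of them.
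\item \textit{No-repeat}: The two games of a pair of teams are not on consecutive days.
\item \textit{Bounded-by-2}: No team has three home games in a row or three away games in a row.
\end{itemize}
A team starts and finishes at home and moves directly between the venues of consecutive games.
We write $d(x,y)$ for the distance between the venues of $x$ and $y$.
Throughout, $d$ is metric: it is nonnegative and symmetric, $d(x,x)=0$, and the triangle inequality holds.

The known algorithms for TTP-2 depend on $n$ modulo $4$; see the survey \cite{Survey}.
For $n\equiv0\pmod4$, the ratio $1+16/n$ of Thielen and Westphal \cite{TW} was lowered to about $1+4/n$ by Xiao and Kou \cite{XK} and to $1+3/n$ by Zhao and Xiao \cite{ZX}.
For $n\equiv2\pmod4$, the ratio $3/2+O(1/n)$ of \cite{TW} was followed by $1+24/n$ for $n\ge30$ \cite{Imahori} and about $1+12/n$ \cite{ZX21}.
The best published ratio for this case is $1+\frac5n-\frac{10}{n(n-2)}$, due to Zhao and Xiao \cite{ZX}, whose deterministic algorithm takes $O(n^4)$ time.
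Kanaya and Takazawa \cite{KT} used the same tournament to obtain ratio $1+9/n$ deterministically in $O(n^3)$ time.

These analyses start from the \textit{independent lower bound} of Campbell and Chen \cite{CC}, which gives each team $z$ a distance $\LB(z)$ that it must travel in every feasible tournament.
However, they bound only the sum over all teams.
The tournament of \cite{KT,ZX} places much of the loss on a few teams, and one of them can travel $(3/2-o(1))\LB(z)$; see Section~\ref{sec:lb}.
Fairness of travel has been studied from other viewpoints \cite{OG}, but we know of no earlier algorithm for TTP-2 that keeps every team within $(1+o(1))\LB(z)$.

In this paper, we show that a guarantee of order $1+O(1/n)$ can be given to all teams at once.
For $n\equiv2\pmod4$ and $n\ge14$, our deterministic algorithm finds a feasible tournament in which the distance $\ell(z)$ traveled by $z$ satisfies
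\[
\ell(z)\le\Bigl(1+\frac6{n-6}\Bigr)\LB(z)\quad\text{for every team }z,
\qquad
\sum_z\ell(z)\le\Bigl(1+\frac4n\Bigr)\sum_z\LB(z).
\]
Thus one tournament is a $(1+\frac{6}{n-6})$-approximation simultaneously for the longest distance of a team, for every $\ell_p$-norm of the distances, and for every nonnegatively weighted sum of them.
The constant $6$ is within a factor of three of the best possible for a bound in terms of $\LB(z)$.
The total ratio and the running time $O(n^{2.5}\log n)$ also improve on \cite{KT,ZX}.
Another numbering of the teams gives total ratio $1+3/n+O(1/n^2)$, with factor $1+8/n$ for every team.

Our main contribution is a new tournament in which each team departs from its optimal itinerary in at most two places.
As in \cite{TW,XK,ZX}, we pair the teams along a perfect matching and arrange the pairs by a variant of the circle method.
As in \cite{Imahori,KT}, centrally located pairs receive special roles.
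The running time comes from standard rounding and the matching algorithm of Duan, Pettie, and Su \cite{DPS}.

\section{Preliminaries}
\subsection{Lower Bound}\label{sec:lb}
Let $D(z)=\sum_y d(z,y)$ and $\Delta=\sum_zD(z)$.
For a perfect matching $M$ of the teams, let $d(M)$ be its weight, and let $M^*$ be one of minimum weight.
In every feasible tournament, every team $z$ satisfies
\[
\ell(z)\ge\LB(z):=D(z)+d(M^*)
\]
(\cite{CC}; see also \cite[Lemma~2]{ZX}).
Thielen and Westphal \cite{TW} showed that the teams cannot in general attain these bounds together.
We record a quantitative form of this fact.
A \textit{trip} is a maximal run of away games.

\begin{proposition}\label{prop:lb}
For every even $n\ge4$, there is a metric instance in which every feasible tournament has a team $z$ with $\ell(z)\ge(1+\frac2{n-2})\LB(z)>0$.
\end{proposition}
\begin{proof}
Split the teams into pairs $\{y,y'\}$, with distance $0$ inside a pair and $1$ otherwise.
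Then $\LB(z)=n-2$.
Call a trip of $z$ \textit{broken} if it contains some $y\ne z'$ but not $y'$.
Then $\ell(z)$ is $n-2$ plus the number of broken trips of $z$.
This number is never $1$, because the trip containing $y'$ is then broken too.
It therefore suffices to find one broken trip.

Suppose there is none, so that the one-game trips are exactly the visits to partners.
Some team $x$ visits $x'$ on a day $k<2n-2$.
On day $k+1$ it hosts a team other than $x'$, and this team must visit $x'$ on day $k+2$.
Hence $x'$ is at home on days $k$ and $k+2$, and makes a one-game trip on day $k+1$.
That trip goes to $x$, a contradiction.
\end{proof}

In the tournament of \cite{KT,ZX} for this instance, team $t_n$ has at least $n/2-2$ broken trips (see entry (VI-b) of \cite[Table~6]{KT}, for $n\equiv2\pmod8$).
It thus travels about $3/2$ times its lower bound.

\subsection{Super-teams and Extra Traveling}
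Fix a perfect matching $M$, and call its edges \textit{super-teams}.
Suppose that $z$ visits its partner in a one-game trip and every other super-team in a two-game trip.
It then travels $D(z)+d(M)$, and we call this itinerary \textit{ideal}.
The \textit{extra traveling} of $z$ is $\ex(z)=\ell(z)-D(z)-d(M)$.

For super-teams $P=\{x,x'\}$ and $Q=\{y,y'\}$, let $\delta(P,Q)$ be the least distance between a team of $P$ and a team of $Q$.
The triangle inequality gives
\begin{align}
d(z,y)+d(z,y')-d(y,y')&\le2d(z,y),\label{eq:single}\\
d(x,y)+d(x',y')-d(x,x')-d(y,y')&\le2\delta(P,Q),\label{eq:cross}\\
d(x,y)&\le(D(x)+D(y))/n.\label{eq:avg}
\end{align}
For \eqref{eq:cross}, route both $xy$ and $x'y'$ through the edge attaining $\delta(P,Q)$.
For \eqref{eq:avg}, which holds for any two teams, average $d(x,y)\le d(x,z)+d(z,y)$ over $z$.

\section{Construction of the Tournament}\label{sec:con}
Write $n=4r+6+4t$, where $r\ge2$ is even and $t\in\{0,1\}$.
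This covers every $n\equiv2\pmod4$ with $n\ge14$.
Let $N=n/2-2=2r+1+2t$.

Two super-teams are named $G=\{g_0,g_1\}$ and $F=\{f_0,f_1\}$, with subscripts read modulo $2$.
The other $N$ super-teams are \textit{ordinary}.
They are $X_1,\dots,X_r$, $Y_1,\dots,Y_r$, $V$, and, if $t=1$, also $U$ and $E$.
If $t=0$, then $U$ is just another name for $V$.
We call $X_i$ and $Y_{r+1-i}$ \textit{mates}; if $t=1$, then $E$ and $U$ are also mates.
Every ordinary super-team except $V$ thus has one mate.

We first build a cyclic schedule of $4N$ days.
We then insert four days, cut the cycle open, and add a day at each end.

\subsection{Slots and Zones}
For $\tau\in\mathbb Z_{2N}$, \textit{slot} $\tau$ consists of days $2\tau$ and $2\tau+1$.
Each ordinary super-team divides the slots into two cyclic intervals, its \textit{zones}, as in Table~\ref{tab:zones}.
Every zone has odd length at least three.
The \textit{type} of a zone is the parity of its first slot.
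Within a zone, the super-team \textit{travels} in the slots of this parity and \textit{hosts} in the others.

\begin{table}[ht]
\centering
\caption{The zones}\label{tab:zones}
\begin{tabular}{|l|l|c|l|c|}
\hline
 & Outer zone & Type & Inner zone & Type\\\hline
$X_i$ & $[1-2i-t,\ 2i+t-1]$ & $1-t$ & $[2i+t,\ 2N-2i-t]$ & $t$\\
$Y_i$ & $[2-2i-t,\ 2i+t]$ & $t$ & $[2i+t+1,\ 2N-2i-t+1]$ & $1-t$\\
$U$ & $[1+t,\ N-t]$ & $1-t$ & $[N-t+1,\ 2N+t]$ & $t$\\
$V$ ($t=1$) & $[0,\ N+1]$ & $0$ & $[N+2,\ 2N-1]$ & $1$\\
$E$ ($t=1$) & $[1,\ N]$ & $1$ & $[N+1,\ 2N]$ & $0$\\\hline
\end{tabular}
\end{table}

If $\sigma$ is the last slot of a zone of $P$, we say that $P$ \textit{turns at} $\sigma$.
The two turns of $P$ have different parities.
Exactly one super-team turns at each slot.
Indeed, the $X_i$ and $Y_i$ turn at $\pm(t+1),\dots,\pm(2r+t)$, and the others turn at $-t,\dots,t$ and $N-t,\dots,N+t$.

The \textit{reflection} replaces each slot $\tau$ by $1-\tau$ and interchanges $X_i$ with $Y_i$ and $U$ with $V$.
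It maps zones to zones, interchanges first and last slots, and preserves traveling and hosting.

\subsection{The Visits}
A \textit{visit} $P\to Q$ in a slot means that one team of $P$ plays away against the two teams of $Q$ on the two days of the slot.
We specify the visits through \textit{meetings}, using an auxiliary symbol $H$.
\begin{itemize}
\item A meeting $PQ$ of ordinary super-teams is a visit from the one that travels to the one that hosts.
\item A meeting $PH$ is the visit $P\to F$ if $P$ travels, and $G\to P$ if $P$ hosts.
\item A meeting $HH$ is the visit $G\to F$.
\end{itemize}
Table~\ref{tab:meet} lists the meetings in slots $1,\dots,N$.
There, \textit{window $k$} means one meeting in slot $k$ and one in slot $k+1$.
The meetings in the other $N$ slots are obtained by reflection, which fixes $E$ and $H$.

\begin{table}[ht]
\centering
\caption{The meetings in slots $1,\dots,N$, where $1\le i,j\le r$}\label{tab:meet}
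\begin{tabular}{|l|l|l|}
\hline
 & Meeting & When\\\hline
$t=0,1$ & $X_iX_j$ \ ($i<j$) & window $i+j+t-1$\\
 & $Y_iY_j$ \ ($i<j$) & window $i+j+t$\\
 & $X_iY_j$ \ ($i+j\ge r+2$) & twice in slot $i+j-r-1$\\
 & $X_iY_j$ \ ($i+j\le r$) & twice in slot $N-r+i+j$\\
 & $X_iH$ and $Y_iH$ & slots $i$ and $N-r+i$\\
 & $Y_iU$ & window $i+t$\\
 & $X_iU$ & window $r+i+t$\\
 & $HH$ & slot $r+1+2t$\\\hline
$t=1$ only & $X_iE$ and $Y_iV$ & window $i$\\
 & $Y_iE$ and $X_iV$ & window $r+i+2$\\
 & $EH$ and $VH$ & window $r+1$\\
 & $EV$ & window $r+2$\\
 & $UV$ & slots $1$ and $N$\\\hline
\end{tabular}
\end{table}

If $t=1$, we finish with the following \textit{exchange} of $U$ and $V$.
\begin{itemize}
\item In window $r+1$, replace $VH$ and $UY_r$ by $UH$ and $VY_r$.
\item For $j=1,\dots,r$, in window $-r-j-1$, replace $VY_j$ and $UY_{j-1}$ by $UY_j$ and $VY_{j-1}$. Here $Y_0$ stands for $E$.
\end{itemize}
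For example, $n=14$ gives the following visits in slots $1,\dots,5$.
\begin{center}
\begin{tabular}{cl}
1:& $X_1\to F$,\quad $X_2\to Y_2$ (twice),\quad $V\to Y_1$,\quad $G\to Y_1$\\
2:& $X_1\to X_2$,\quad $Y_1\to V$,\quad $Y_2\to V$,\quad $Y_2\to F$,\quad $G\to X_2$\\
3:& $X_2\to X_1$,\quad $Y_1\to Y_2$,\quad $V\to X_1$,\quad $V\to Y_2$,\quad $G\to F$\\
4:& $X_1\to V$,\quad $X_1\to F$,\quad $X_2\to V$,\quad $Y_2\to Y_1$,\quad $G\to Y_1$\\
5:& $Y_1\to X_1$ (twice),\quad $Y_2\to F$,\quad $V\to X_2$,\quad $G\to X_2$
\end{tabular}
\end{center}

\begin{lemma}\label{lem:visits}
The visits are well defined and have the following properties.
\begin{enumerate}[\rm(a)]
\item An ordinary super-team has one meeting in the first and in the last slot of each of its zones, and two meetings in every other slot. In each slot, $G$ makes one visit and $F$ receives one.
\item For distinct ordinary $P$ and $Q$, the visit $P\to Q$ occurs exactly twice, except that mates do not meet.
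\item For ordinary $P\ne V$, the visit $P\to F$ occurs exactly twice. Each of $G\to P$ and $G\to F$ occurs once in an even slot and once in an odd slot. The super-team $V$ does not meet $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first consider the meetings before the exchange.
By reflection, it suffices to check well-definedness and (a) in slots $1,\dots,N$.

\textit{Well-definedness.}
Comparing the two tables shows the following.
\begin{itemize}
\item The window of $X_iX_j$ lies in the inner zone of $X_i$ and the outer zone of $X_j$. The same holds for $Y_iY_j$.
\item The slot of $X_iY_j$ lies in both outer zones if $i+j\ge r+2$, and in both inner zones if $i+j\le r$.
\item The windows of $Y_iU$, $Y_iV$ and $X_iE$ lie in the outer zone of $Y_i$ or $X_i$. Those of $X_iU$, $X_iV$ and $Y_iE$ lie in its inner zone. All of these, and the windows of $EH$, $VH$ and $EV$, lie in the outer zones of $U$, $V$ and $E$, whichever take part.
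\item The slots of $UV$ lie in the inner zone of $U$ and the outer zone of $V$.
\end{itemize}
Thus any two ordinary super-teams that meet are in zones of different types, so one travels and the other hosts.

\textit{Property (a).}
Let $P$ be $X_i$ or $Y_i$.
Its windows are $i,i+1,\dots,N-r+i-1$, each used once, except that the window starting at the last slot of its outer zone is missing.
It meets $H$ in slots $i$ and $N-r+i$.
Its meetings of the form $XY$ fill each of the slots $1,\dots,i-1$ and $N-r+i+1,\dots,N$ twice.
This gives the stated numbers.
The windows of $U$ are $1+t,\dots,N-t-1$.
If $t=1$, those of $V$ and of $E$ are $1,\dots,N-1$.
Together with the meetings $UV$, these also give the stated numbers.

A slot that does not contain $HH$ contains exactly two meetings with $H$: either $X_iH$ and $Y_iH$, or $EH$ and $VH$.
In the first case both super-teams are in their outer zones, or both in their inner zones.
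In the second case both are in their outer zones.
The types differ, so one visits $F$ and the other receives $G$.

\textit{Multiplicities.}
A window lies within one zone of each ordinary participant, so it gives one visit in each direction.
The meetings $X_iY_j$ occur twice in a slot $\tau$ and twice in $1-\tau$.
These two slots lie in the same zones, so there are two visits in each direction.
For $t=1$, we have $U\to V$ in slots $1$ and $N$, and $V\to U$ in slots $0$ and $N+1$.
Every other pair of ordinary non-mates has one window in Table~\ref{tab:meet} and one reflected window, except that $EV$ has only one when $t=1$.

Each $X_i$ and $Y_i$ meets $H$ in two slots of different parities in each of its zones.
It therefore visits $F$ twice and receives $G$ once in each zone, that is, once in each parity.
The same holds for $E$.
The two slots of $HH$ have different parities.
This completes the proof for $t=0$.

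\textit{The exchange.}
For $t=1$, each of $EV$, $EU$, $VH$ and $UH$ has one window so far.
In every window affected by the exchange, $U$ and $V$ are in zones of the same type, so well-definedness and (a) are preserved.
Each $Y_j$ loses and gains one window with $U$ and one with $V$.
The net effect is to replace $VH$ by $UH$ and $EU$ by $EV$.
The two windows of $UH$ now lie in different zones of $U$.
Hence (b) and (c) hold.
\end{proof}

Next we decide which team makes each visit.
In every ordinary super-team, name the two teams $a$ and $b$ arbitrarily.

\begin{lemma}\label{lem:color}
The visits made by an ordinary super-team $P$ can be divided between $a$ and $b$ as follows.
Two visits in the same slot, or to the same destination, are made by different teams.
The visit in the first slot of each zone is made by $a$, and that in the last slot by $b$.
\end{lemma}
\begin{proof}
Form a bipartite multigraph on the traveling slots and the destinations of $P$, with one edge for each visit.
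By Lemma~\ref{lem:visits}, the two first slots and the two last slots have degree one, and all other vertices have degree two.
The graph therefore consists of even cycles and two paths of even length.
We color each component alternately with $a$ and $b$.
This can be done as required if each path joins a first slot to a last slot, and it suffices to exhibit one such path.
The following paths are read from Table~\ref{tab:meet}, using that $r$ is even.
\begin{center}
\begin{tabular}{ll}
$X_i$ ($i<r$): & $2i+t,\ X_{i+1},\ -2i-t$\\
$X_r$: & $1-2r-t,\ X_{r-1},\ 2r+t-1$\\
$V$ ($t=0$): & $1,\ Y_1,\ -r,\ X_r,\ N$\\
$U$ ($t=1$): & $N,\ V,\ 1$\\
$V$ ($t=1$): & $0,\ U,\ N+1$\\
$E$ ($t=1$): & $1,\ X_1,\ -r-2,\ V,\ r+3,\ Y_1,\ 0$
\end{tabular}
\end{center}
The edge between $-r-2$ and $V$ comes from the exchange with $j=1$.
The paths for the $Y_i$ are the reflections of those for the $X_i$.
\end{proof}

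\subsection{The Games}
\paragraph{Visits:}
The visit of $G$ in slot $\tau$ is made by $g_{\tau+1}$.
The visitor of $F$ in slot $\tau$ plays first at $f_\tau$ and then at $f_{\tau+1}$.
The two visitors of a hosting ordinary super-team play its two teams in opposite orders.
We choose between the two possibilities in the proof of Lemma~\ref{lem:feas}.

\paragraph{Turns:}
If $\{a,b\}$ turns at $\sigma$, then $b$ makes a visit in slot $\sigma$, and $a$ makes one in slot $\sigma+1$.
We fill the remaining days of $a$ and $b$ with four games:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Day $2\sigma$ & Day $2\sigma+1$ & Day $2\sigma+2$ & Day $2\sigma+3$\\\hline
$a$ at $g_\sigma$ & $f_\sigma$ at $a$ & $f_\sigma$ at $b$ & $b$ at $g_{\sigma+1}$\\\hline
\end{tabular}
\end{center}

\paragraph{The four inserted days:}
The super-team $V$ turns at $s=-t$.
Between slots $s$ and $s+1$, insert two further slots $(I_1,I_2)$ and $(I_3,I_4)$.
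In $(I_1,I_2)$, both teams of each $X_i$, and of $E$ if $t=1$, visit their mate.
In $(I_3,I_4)$, both teams of each of these mates return the visit.
The teams of $V=\{a,b\}$, $G$ and $F$ play as in Table~\ref{tab:ins}, where $g=g_s$, $g'=g_{s+1}$, $f=f_s$ and $f'=f_{s+1}$.

\begin{table}[ht]
\centering
\caption{The inserted days and the adjacent slots. The sign @ marks an away game, and $*$ is an opponent outside $V\cup G\cup F$.}\label{tab:ins}
\begin{tabular}{|c|cc|cccc|cc|}
\hline
 & $2s$ & $2s+1$ & $I_1$ & $I_2$ & $I_3$ & $I_4$ & $2s+2$ & $2s+3$\\\hline
$a$ & @$g$ & $f$ & @$f'$ & $g$ & @$f$ & $g'$ & @$*$ & @$*$\\
$b$ & @$*$ & @$*$ & $g$ & @$f$ & $g'$ & @$f'$ & $f$ & @$g'$\\
$g$ & $a$ & $*$ & @$b$ & @$a$ & $f'$ & $f$ & @$*$ & @$*$\\
$g'$ & @$*$ & @$*$ & $f$ & $f'$ & @$b$ & @$a$ & $*$ & $b$\\
$f$ & $*$ & @$a$ & @$g'$ & $b$ & $a$ & @$g$ & @$b$ & $*$\\
$f'$ & @$*$ & $*$ & $a$ & @$g'$ & @$g$ & $b$ & $*$ & @$*$\\\hline
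\end{tabular}
\end{table}

\paragraph{The first and the last day:}
The cycle now has $4N+4=2n-4$ days.
Cut it between $I_1$ and $I_2$, so that it starts with $I_2$ and ends with $I_1$.
Add a first day on which the two teams of each super-team play each other.
On this day $f$ is away, the team $b$ of $V$ is away, and the other venues are arbitrary.
Add a last day with the same games at the opposite venues.

\begin{lemma}\label{lem:feas}
The orders of the visits can be chosen so that the tournament is feasible.
\end{lemma}
\begin{proof}
\textit{The games.}
Lemmas~\ref{lem:visits}(a) and \ref{lem:color} and the turns give every ordinary team one game per day.
In slot $\tau$, the team $g_{\tau+1}$ makes a visit, while $g_\tau$ hosts one game from the turn at $\tau$ and one from the turn at $\tau-1$.
Each of $f_0$ and $f_1$ hosts the visitor of $F$ on one day of the slot and plays in a turn on the other.
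Every team also has one game on each added day.

The two turns of an ordinary super-team $P$ have different parities.
Hence the turns contain every game of $P$ at $G$, and every game of $F$ at $P$, exactly once.
By Lemmas~\ref{lem:visits} and \ref{lem:color}, the original visits contain every other game exactly once, with the following exceptions: games between mates, $V$ at $F$, $G$ at $V$, $F$ at $G$, and games inside a super-team.
These are precisely the games of the six added days.

\textit{Bounded-by-2.}
Write $\mathsf H$ for a home game and $\mathsf A$ for an away game.
The teams of $G$ and $F$ repeat $\mathsf{HHAA}$ around the cycle, including the inserted days.
An ordinary team alternates $\mathsf{HH}$ and $\mathsf{AA}$, except that in a turn it plays $\mathsf{AHAA}$ or $\mathsf{AAHA}$.
A turn is preceded and followed by $\mathsf{HH}$, because every zone has at least three slots.
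For ordinary $P\ne V$, slots $s$ and $s+1$ lie in one zone.
The $X_i$ and $E$ host in slot $s$, and their mates travel in it, so the inserted slots continue the alternation.
For $V$, see Table~\ref{tab:ins}.

Every team except $f$ and $f'$ switches between home and away from $I_2$ to $I_3$, and also from day $2s+1$ to $I_1$.
Hence the first and last days create no run of three for these teams.
The team $f$ starts with $\mathsf{AHH}$ and ends with $\mathsf{AAH}$, and $f'$ does the opposite.

\textit{No-repeat.}
Table~\ref{tab:ins} shows that no repeat uses one of the games displayed in it between two named teams.
In any other turn, when $f_\sigma$ plays at an ordinary team, that team is at $G$ on one adjacent day, and both teams are away on the other.
Every away game of $F$ in the cycle is of one of these two kinds, so no repeat involves $F$.

A remaining repeat must use the second day of a slot and the first day of the next.
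Indeed, within a slot, two ordinary super-teams play in only one direction, and a team of $G$ is at home on both days or away on both days.

Choose the orders in $(I_1,I_2)$ arbitrarily.
This causes no repeat, since mates do not meet in slot $s$.
Process the other slots chronologically.
The two visitors of a hosting ordinary super-team had different opponents on the previous day.
So at least one of the two orders lets neither visitor start with its previous opponent, and we take such an order.
This excludes all repeats whose second game is at an ordinary team.

The only possibility left is that $g_\sigma$ finishes a visit to $P=\{a,b\}$ at $a$ just before $P$ turns at $\sigma$, where $a$ plays at $g_\sigma$.
Whenever $G$ visits $P$ immediately before a turn of $P$, we therefore let it play at $a$ first.
We must check that this order is among those allowed above.
On the second day of a slot, $G$ hosts only teams named $b$ and teams of $F$, so $a$ was not the previous opponent of $g_\sigma$.
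The other visitor starts at $b$, and we need that $b$ did not visit it in the previous slot.
Comparing the slots of the meetings with $H$ against Table~\ref{tab:zones} gives exactly the following cases.
\begin{center}
\begin{tabular}{|c|c|c|c|l|}
\hline
$t$ & $P$ & Slot & Other visitor from & Visit of $b$ in the previous slot\\\hline
0 & $Y_1$ & $1$ & $V$ & to $X_r$, in $(I_3,I_4)$\\
0 & $X_2$ & $2$ & $X_1$ & to $Y_r$\\
0 & $X_r$ & $N$ & $V$ & none\\
0 & $Y_r$ & $N+1$ & $V$ & none\\
0 & $X_{r-1}$ & $N+2$ & $X_r$ & to $Y_1$\\
1 & $X_1$ & $1$ & $E$ & to $F$ or $U$\\
1 & $X_r$ & $N+1$ & $E$ & to $F$ or $V$\\\hline
\end{tabular}
\end{center}
(For $t=0$, the visit $G\to X_1$ in slot $0$ is separated from the next turn of $X_1$ by the inserted days.)
In every case the order is allowed.
\end{proof}

\section{Our Algorithm}
The algorithm has three steps.
It first computes a perfect matching $M$ with
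\begin{equation}\label{eq:M}
d(M)\le(1+1/n)\,d(M^*),
\end{equation}
as explained in Section~\ref{sec:time}.
It then assigns the names of Section~\ref{sec:con} to the super-teams, and finally outputs the tournament.

\subsection{Numbering of the Teams}
Let $c$ be a team minimizing $D(\cdot)$, and let $G$ be its super-team.
For $P\ne G$, put $w(P)=\sum_{z\in P}d(z,c)$.
Let $V$ and $F$ be the super-teams with the smallest and the second smallest value of $w$.
Then $w(V)\le w(F)$ and $w(V)+(n/2-2)\,w(F)\le D(c)$.
Hence
\begin{equation}\label{eq:w}
w(V)\le\frac{2D(c)}{n-2},\qquad 2w(V)+w(F)\le\frac{6D(c)}{n-2}.
\end{equation}

It remains to divide the other $K=(n-6)/2$ super-teams into mates.
Note that $K$ is even.
Define
\[
A(z)=\frac{D(z)+d(M)/2}{n-6},\qquad
\beta(P)=\min_{z\in P}\bigl(3A(z)-d(z,c)\bigr).
\]
Call two super-teams $P$ and $Q$ \textit{compatible} if $\delta(P,Q)\le\max\{\beta(P),\beta(Q)\}$.

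\begin{lemma}\label{lem:compat}
Each super-team is incompatible with fewer than $K/2$ others.
\end{lemma}
\begin{proof}
Fix $P$, and let $x\in P$ attain $\beta(P)$.
Put $\lambda=d(x,c)$ and $\mu=A(x)+A(c)-\lambda$.
For a team $y$, let $h(y)=d(x,y)+d(y,c)-\lambda\ge0$.
For a super-team $Q=\{y,y'\}$, let $h(Q)=h(y)+h(y')+d(y,y')$.
Summing over all super-teams gives
\begin{equation}\label{eq:markov}
0\le\sum_Qh(Q)=D(x)+D(c)+d(M)-n\lambda\le(n-6)\mu=2K\mu.
\end{equation}
We claim that $h(Q)>4\mu$ whenever $Q$ is incompatible with $P$.
The lemma then follows from \eqref{eq:markov}.

Suppose first that $\lambda+A(c)\le2A(x)$.
Both teams $y\in Q$ satisfy $d(x,y)>\beta(P)=3A(x)-\lambda$ and $d(y,c)\ge d(x,y)-\lambda$.
Thus $h(y)>6A(x)-4\lambda\ge2\mu$ for both of them.

Suppose next that $\lambda+A(c)>2A(x)$, and let $y\in Q$ attain $\beta(Q)$.
Then $\delta(P,Q)+d(y,c)>3A(y)\ge3A(c)$.
Both $h(y)$ and $h(y')+d(y,y')$ are at least $\delta(P,Q)+d(y,c)-\lambda$.
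This quantity exceeds $3A(c)-\lambda$, which in turn exceeds $2\mu$.
\end{proof}

We now use the usual switching argument for graphs of large minimum degree.
Divide the $K$ super-teams into couples arbitrarily, and suppose that a couple $\{P,Q\}$ is incompatible.
By Lemma~\ref{lem:compat}, there are at most $2(K/2-2)$ incompatibilities between $\{P,Q\}$ and the other $K/2-1$ couples.
Some couple $\{P',Q'\}$ accounts for at most one of them.
Then one of the two other ways of coupling $P,Q,P',Q'$ gives two compatible couples, and we switch to it.

After at most $K/2$ switches, all couples are compatible, and we take them as the mates.
In each couple, a member with the larger $\beta$ takes the role $X_i$ or $E$, and the other takes the role $Y_{r+1-i}$ or $U$.

\subsection{Analyzing the Approximation Ratio}
We compare the itinerary of each team with its ideal itinerary.

\paragraph{Category (I): the mates of the $X_i$ and of $E$.}
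Such a team $z$ visits $g_0$ and $g_1$ in two one-game trips, and all its other trips are ideal.
By \eqref{eq:single} and \eqref{eq:avg},
\[
\ex(z)\le2d(z,c)\le4D(z)/n\le6A(z).
\]

\paragraph{Category (II): the $X_i$ and $E$.}
Let $z\in P$, and let $Q$ be the mate of $P$.
Again $z$ visits $G$ in two one-game trips.
In addition, the cut splits its visit to $Q$.
The team is away at its partner $z'$ on either the first or the last day, and this game joins one half of the split visit.
So $z$ makes a trip to $z'$ and $y$, and a one-game trip to $y'$, where $Q=\{y,y'\}$.
This adds $d(z',y)+d(z,y')-d(z,z')-d(y,y')$ to the ideal distance.
By \eqref{eq:cross} and compatibility,
\[
\ex(z)\le2d(z,c)+2\delta(P,Q)\le2d(z,c)+2\beta(P)\le6A(z).
\]

\paragraph{Category (III): the super-team $V$.}
Each $z\in V$ visits $G$ in two one-game trips.
By Table~\ref{tab:ins} and the choice of venue on the first day, it visits one team of $F$ together with its partner $z'$, and the other team of $F$ alone.
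Since $\delta(V,F)\le d(z',c)+w(F)/2$, inequality \eqref{eq:w} gives
\[
\ex(z)\le2d(z,c)+2\delta(V,F)\le2w(V)+w(F)\le\frac{6D(c)}{n-2}\le6A(z).
\]

\paragraph{Category (IV): the super-teams $G$ and $F$.}
The teams $g'$ and $f'$ have ideal itineraries.
The cut splits the visit of $g$ to $V$, as in Category (II).
The team $f$ makes the trips $(a,g')$ and $(g,b)$ in place of its ideal trips to $V=\{a,b\}$ and $G$.
For $z\in\{g,f\}$, inequalities \eqref{eq:cross} and \eqref{eq:w} give
\[
\ex(z)\le2\delta(G,V)\le w(V)\le6A(z).
\]

\medskip
Thus $\ex(z)\le6A(z)$ for every team.
Put $\rho=6/(n-6)$.
Using \eqref{eq:M} and $(1+\rho/2)(1+1/n)\le1+\rho$, we obtain
\[
\ell(z)\le(1+\rho)D(z)+(1+\rho/2)\,d(M)\le(1+\rho)\LB(z).
\]

For the total distance, we add the first bound displayed in each category.
The terms $2d(z,c)$ sum to at most $2D(c)-2w(F)$.
The two teams of $V$ contribute a further $4\delta(V,F)\le2w(V)+2w(F)$, and $g$ and $f$ contribute at most $2w(V)$ together.
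By \eqref{eq:w},
\begin{equation}\label{eq:total}
\sum_z\ex(z)\le2D(c)+\frac{8D(c)}{n-2}+\sum_{\text{mates }\{P,Q\}}4\delta(P,Q).
\end{equation}
By \eqref{eq:avg}, we have $4\delta(P,Q)\le\frac2n\sum_{z\in P\cup Q}D(z)$.
The six teams of $G\cup F\cup V$ do not occur in the last sum of \eqref{eq:total}, so it is at most $\frac2n(\Delta-6D(c))$.
Since $\frac8{n-2}\le\frac{12}n$ and $D(c)\le\Delta/n$, the right side of \eqref{eq:total} is at most $4\Delta/n$.
Hence
\[
\sum_z\ell(z)\le\Bigl(1+\frac4n\Bigr)\Delta+n\,d(M)\le\Bigl(1+\frac4n\Bigr)\bigl(\Delta+n\,d(M^*)\bigr).
\]
We have proved our main result.

\begin{theorem}\label{thm:main}
For metric distances and $n\equiv2\pmod4$ with $n\ge14$, our algorithm outputs a feasible tournament for TTP-2 such that
\[
\ell(z)\le\Bigl(1+\frac6{n-6}\Bigr)\LB(z)\quad\text{for every team }z,
\qquad
\sum_z\ell(z)\le\Bigl(1+\frac4n\Bigr)\sum_z\LB(z).
\]
\end{theorem}

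Every feasible tournament satisfies $\ell(z)\ge\LB(z)$ for all $z$.
Consequently, our tournament is within a factor $1+6/(n-6)$ of the optimum for every objective that is a nondecreasing, positively homogeneous function of the vector $(\ell(z))_z$.

A different choice of mates favors the total distance.
Decompose the complete graph on the $K$ super-teams into $K-1$ perfect matchings by the circle method, and take as mates the matching with the least sum of $\delta$.
The sum of $4\delta(P,Q)$ over all unordered pairs of super-teams is at most $\Delta/2$.
So the last sum in \eqref{eq:total} is now at most $\Delta/(2K-2)=\Delta/(n-8)$.

In each couple, give the role $X_i$ or $E$ to a member $P$ with the larger value of $\min_{z\in P}D(z)$.
By \eqref{eq:avg}, both $d(z,c)$ and $\delta(P,Q)$ are then at most $2D(z)/n$ for $z\in P$.
Thus $\ex(z)\le8D(z)/n$ in Category (II).
The bounds in the other categories are also at most $8D(z)/n$.
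Together with \eqref{eq:M} and \eqref{eq:total}, this gives the following variant.

\begin{theorem}\label{thm:var}
Under the assumptions of Theorem~\ref{thm:main}, the second numbering gives $\ell(z)\le(1+8/n)\LB(z)$ for every team $z$.
Its approximation ratio for the total distance is at most
\[
1+\frac2n+\frac1{n-8}+\frac8{n(n-2)}=1+\frac3n+O\Bigl(\frac1{n^2}\Bigr).
\]
\end{theorem}

\subsection{Analyzing the Time Complexity}\label{sec:time}
We count an arithmetic operation or comparison on distances as one step.
Given $M$, either numbering takes $O(n^2)$ time; in particular, each switch takes $O(n)$ time.
The tournament has $O(n^2)$ visits, and the constructions in Lemmas~\ref{lem:color} and \ref{lem:feas} take time linear in this number.

It remains to find $M$ satisfying \eqref{eq:M}.
We use the deterministic algorithm of Duan, Pettie, and Su \cite{DPS}.
It finds a minimum weight perfect matching in a graph with $n$ vertices, $m$ edges, and integer weights of magnitude at most $W$ in $O(m\sqrt n\log(nW))$ time.
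A standard rounding argument lets us take $W=2n^3$.

Compute a minimum spanning tree in $O(n^2)$ time.
Call a tree edge \textit{odd} if its removal leaves two components of odd size, and let $\theta$ be the largest length of an odd edge.
Every perfect matching crosses the cut defined by that edge, and the edge is a shortest one in its cut.
Hence $d(M^*)\ge\theta$.
Each vertex is incident to an odd number of odd edges, so the odd edges split into $n/2$ paths whose ends pair up the teams.
Shortcutting these paths gives a perfect matching of weight at most $(n-1)\theta$.
If $\theta=0$, we take this matching.

Otherwise, give each edge $e$ the integer weight
\[
\hat d(e)=\bigl\lceil n^2\min\{d(e),2n\theta\}/\theta\bigr\rceil\le2n^3,
\]
which binary search finds in $O(\log n)$ steps.
Let $M$ be a minimum weight perfect matching for $\hat d$.
Then
\[
\frac\theta{n^2}\,\hat d(M)\le\frac\theta{n^2}\,\hat d(M^*)\le d(M^*)+\frac\theta{2n}\le\Bigl(1+\frac1{2n}\Bigr)d(M^*)<2n\theta.
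\]
Thus no edge of $M$ was truncated at $2n\theta$.
It follows that $d(M)\le\theta\,\hat d(M)/n^2$, which proves \eqref{eq:M}.

\begin{theorem}
The algorithms of Theorems~\ref{thm:main} and \ref{thm:var} are deterministic and run in $O(n^{2.5}\log n)$ time.
\end{theorem}

\section{Conclusion}
For metric TTP-2 with $n\equiv2\pmod4$ and $n\ge14$, we have shown that every team can be kept within a factor $1+6/(n-6)$ of its own lower bound.
The same tournament has total ratio $1+4/n$ and is found deterministically in $O(n^{2.5}\log n)$ time.

By Proposition~\ref{prop:lb} and Theorem~\ref{thm:main}, the best possible factor for a single team is $1+\Theta(1/n)$ for these $n$, with leading constant between $2$ and $6$.
Determining this constant is open.
Our construction does not cover $n\equiv0\pmod4$, and it would be natural to seek the same kind of guarantee in that case.

\end{document}
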